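\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{dummy}{}[section]
\newtheorem{thm}[dummy]{Theorem}
\newtheorem{prop}[dummy]{Proposition}
\newtheorem{lem}[dummy]{Lemma}
\newtheorem{cor}[dummy]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[dummy]{Definition}
\newtheorem{rem}[dummy]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title[Maximum-entropy estimation near a Gaussian]{Maximum-Entropy Estimation near a Gaussian: Borel Summation and Breakdown of the Tree Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

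\begin{abstract}
On a finite alphabet, the maximum entropy distribution is given locally by a convergent sum over trees. For polynomial constraints of even degree $D\geq4$ on $\rr^n$, the same sum, taken around a Gaussian, diverges. We study what it represents for translation invariant families of constraints that include $|x|^D$. To an analytic arc of moment data starting at the Gaussian we attach an explicit polynomial $I$. If $I$ and its part of degree $D$ are positive away from $0$, the tree series is asymptotic to the entropy maximizer. If moreover $0$ is the only real critical point of $I$, its Borel sum is exactly the maximizer near the start of the arc. If $I$ takes a negative value, the series is wrong at a finite order, and the missing term is given by a projection onto nonnegative polynomials. As an application we compute a first order correction to Grad's formula for the closing flux of the $14$-moment maximum entropy closure.
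\end{abstract}

\maketitle

\section{Introduction}

Given a probability density on $\rr^n$, one finds its moments by integration. To go back from finitely many moments to a density, one usually follows Jaynes \cite{Jaynes} and takes the density of largest entropy with these moments; see \cite{MP}. When it exists, it is the exponential of a polynomial. The problem is to express this polynomial through the moments.

For a finite alphabet, Netser Zernik, Schlank and Tessler \cite{NST} wrote the Taylor series of the solution as a sum over trees. Their formula involves only moments of a reference distribution, so it makes formal sense for a Gaussian reference on $\rr^n$. Its first term is Grad's approximation \cite{Grad}, and its truncations are the closures of extended thermodynamics \cite{Dreyer,MR}. However, the proof in \cite{NST} rests on analyticity, which now fails. Junk \cite{Junk98,Junk00} discovered that there are moments arbitrarily close to the Gaussian ones with no maximizer at all, and that the flux of the five-moment maximum entropy closure is singular there. The moments without a maximizer were analyzed by convex duality in \cite{HLT}, and interpolation formulas for the singular fluxes were proposed in \cite{MT}. It is thus not clear how the formal series is related to the true maximizer, on which Levermore's closures \cite{Lev} are built.

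In this paper we show that the relation is governed by a single polynomial $I$, the \emph{potential}, which is computed from the way the data approach the Gaussian. Apart from degenerate cases there are three regimes. They are already visible for four moments on the line. Let the skewness $\gamma_1\neq0$ and the excess kurtosis $\gamma_2$ tend to zero with $R=\gamma_2/\gamma_1^2$ fixed, as in the central limit theorem.
\begin{itemize}
\item If $R<21/8$, the Borel sum of the tree series is exactly the maximizer.
\item If $21/8<R<8/3$, the series is asymptotic to the maximizer, but the maximizer is not its Borel sum.
\item If $R>8/3$, the series is not even asymptotic. The maximizer sends a small mass to distance about $6/|\gamma_1|$, and its eighth moment tends to infinity.
\end{itemize}
Theorems \ref{thm:sum} and \ref{thm:cond} establish this picture in every dimension and every even degree $D\geq4$, along analytic arcs of data. In the third regime Theorem \ref{thm:cond} also gives the term which the trees miss.

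Our main tool is the saddle point method with a complex parameter. The Borel summability of integrals of $e^{-U/\hbar}$ for a \emph{given} polynomial $U$ is a classical subject, see for example \cite{Pham,RW}, and the use of the Ramis--Sibuya theorem to solve equations in summable series is standard \cite{LR}. What is new here, to our knowledge, is the criterion for the inverse problem, in which $U$ is unknown, and the solution of that problem when the criterion fails.

The next subsection sets up the problem. Section \ref{sec:results} contains the results and Section \ref{sec:proofs} their proofs.

\subsection{Polynomial constraint problems}
Let $Q$ be the standard Gaussian distribution on $\rr^n$, and let $D\geq4$ be even. We write $p_j$ for the homogeneous part of degree $j$ of a polynomial or power series $p$.

\begin{defn}
A vector space $\PP$ of real polynomials of degree $\leq D$ is \emph{admissible} if it is spanned by homogeneous polynomials, is closed under partial derivatives, and contains $|x|^D$ and all polynomials of degree $\leq2$. We write $\PP_D$ for its homogeneous elements of degree $D$.

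A \emph{datum} is a polynomial $\rho\in\PP$ with $\ee_Q\rho=0$. It defines the constraints
\begin{equation}\label{eq:constraints}
\ee_Pp=\ell_\rho(p):=\ee_Q[(1+\rho)p]\qquad\text{for all }p\in\PP.
\end{equation}
A \emph{maximizer} is a distribution of largest differential entropy among those satisfying (\ref{eq:constraints}).
\end{defn}

An admissible space is fixed throughout. The main example is the space of all polynomials of degree $\leq D$. Levermore's spaces of $14$, $21$, $26$ and $35$ moments are admissible as well. Every assignment of expectations to $\PP$ has the form (\ref{eq:constraints}). Since $\ee_P|x|^2$ is prescribed, maximizing entropy is the same as minimizing the relative entropy $\KL(P\|Q)$.

The following facts are essentially known \cite{Csiszar,Junk00,HLT}. A proof is given in Appendix \ref{app}.

\begin{lem}\label{lem:dual}
For small $\rho$ the function $\Phi(h)=\ee_Qe^h-\ell_\rho(h)$ has a unique minimizer $h_\rho\in\PP$, and $h_\rho\to0$ as $\rho\to0$. The measure $P_\rho=e^{h_\rho}Q$ is a probability measure with finite moments of order $D$. Its \emph{defect} $d(p)=\ell_\rho(p)-\ee_{P_\rho}p$, $p\in\PP$, has the following properties.
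\begin{enumerate}[(i)]
\item $d(h-h_\rho)\leq0$ whenever $h\in\PP$ and $\ee_Qe^h<\infty$. Moreover $d(p)\geq0$ if $p\geq0$, and $d(p)=0$ if $\deg p<D$.
\item Every entropy maximizing sequence for (\ref{eq:constraints}) converges to $P_\rho$ in total variation. A maximizer exists if and only if $d=0$, and then it is $P_\rho$.
\item If the degree $D$ part of $h_\rho$ is negative definite, then $d=0$. If $h\in\PP$ and $e^hQ$ satisfies (\ref{eq:constraints}), then $h=h_\rho$.
\end{enumerate}
\end{lem}

Thus $h_\rho$ is the object to be computed, whether or not a maximizer exists.

\section{Results}\label{sec:results}

\subsection{The tree series}
Let $\pr$ be the orthogonal projection of $L^2(Q)$ onto $\PP$. Formally, the constraints for $e^hQ$ read
\begin{equation}\label{eq:formal}
h+\sum_{l\geq2}\frac{\pr(h^l)}{l!}=\rho .
\end{equation}

\begin{defn}
Let $T$ be a planar rooted tree whose internal vertices have at least two children, and let $|T|$ be its number of leaves. Its \emph{amplitude} is $h_T(\rho)=\rho$ if $T$ is a single leaf, and
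\[
h_T(\rho)=-\frac1{l!}\pr\big(h_{T_1}(\rho)\cdots h_{T_l}(\rho)\big)
\]
if the root carries the subtrees $T_1,\dots,T_l$. The \emph{tree series} is $\hat h(\rho)=\sum_Th_T(\rho)$. Its truncations are $\hat h_{<L}(\rho)=\sum_{|T|<L}h_T(\rho)$.
\end{defn}

The tree series is the unique formal solution of (\ref{eq:formal}) vanishing at $\rho=0$. Written in an orthonormal basis $1,r_1,\dots,r_k$ of $\PP$, it is the sum over moment trees of \cite{NST}, with $h=-1-\lambda_0-\sum\lambda_ir_i$.

\begin{prop}\label{prop:div}
For Lebesgue almost every datum $\rho$, the series $\hat h(u\rho)$ in the variable $u$ has radius of convergence zero.
\end{prop}

\begin{defn}
A function $f$ is the \emph{Borel sum of order $k$} of $\sum c_l\tau^l$ if the following holds. The series $B(\zeta)=\sum c_l\zeta^l/\Gamma(1+l/k)$ converges near $0$, it continues analytically to a sector $|\arg\zeta|<\delta$ on which it is $O(e^{C|\zeta|^k})$, and
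\[
f(\tau)=\int_0^\infty e^{-v}B(\tau v^{1/k})\,dv\qquad\text{for all small }\tau>0 .
\]
\end{defn}

\subsection{The potential of an arc}
We use the Fischer inner product $\langle f,p\rangle=(p(\partial)f)(0)$ and its norm $\|\cdot\|$. In the variable $t$ it satisfies
\[
\langle e^{t\cdot x},p\rangle=p(x),\qquad\langle t_if,p\rangle=\langle f,\partial_ip\rangle .
\]
Let $\Pi$ be the orthogonal projection of formal power series onto $\PP$. It commutes with dilations. Its kernel is an ideal, because $\PP$ is closed under derivatives. Hence, for series with positive constant terms, $\Pi f=\Pi g$ if and only if $\Pi\log f=\Pi\log g$. The constraints (\ref{eq:constraints}) are therefore equivalent to
\begin{equation}\label{eq:cumulants}
\Pi\log\int e^{t\cdot x}dP=\kappa_\rho(t):=\Pi\log\ee_Q[(1+\rho)e^{t\cdot x}].
\end{equation}
The polynomial $\kappa_\rho$ records the prescribed cumulants.

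Let $\rho(\tau)$ be a real analytic curve of data with $\rho(0)=0$. If $\kappa_{\rho(\tau)}$ is quadratic for all $\tau$, the maximizer is Gaussian, and we exclude this case. Put
\[
a=\min_{3\leq j\leq D}\frac{\operatorname{ord}_{\tau=0}\,(\kappa_{\rho(\tau)})_j}{j-2}.
\]
After substituting a power of $\tau$ for $\tau$, we may assume that $a$ is a positive integer. We then call $\rho(\tau)$ an \emph{arc}, and write
\[
\eps=\tau^a,\qquad\hbar=\eps^2,\qquad h(\tau)=h_{\rho(\tau)},\qquad K_\tau(t)=\eps^2\kappa_{\rho(\tau)}(t/\eps).
\]
By the choice of $a$, the polynomial $K_\tau$ is analytic at $\tau=0$. Denote its value there by $K$.

Call a real polynomial \emph{normalized} if it has the form $|y|^2/2+O(|y|^3)$. Thus $K$ is normalized. For a complex polynomial $U$ close to a normalized one, and small $t$, let $U^*(t)$ be the value of $t\cdot y-U(y)$ at its critical point near $0$. Put $\LL(U)=\Pi U^*$. If $V$ is normalized, then
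\begin{equation}\label{eq:triangular}
(V^*)_j=-V_j+(\text{terms depending only on }V_3,\dots,V_{j-1}),\qquad j\geq3 .
\end{equation}
For example, $(V^*)_3=-V_3$ and $(V^*)_4=-V_4+\frac12|\nabla V_3|^2$.

\begin{defn}
The \emph{potential} of the arc is the normalized polynomial $I\in\PP$ with $\LL(I)=K$. It exists and is unique by (\ref{eq:triangular}). We call $I$ \emph{strictly positive} if $I(y)>0$ and $I_D(y)>0$ for all real $y\neq0$.
\end{defn}

\begin{rem}
The moments of a standardized sum of $N$ independent copies of a random vector lie on an arc, with $\tau=\eps=N^{-1/2}$, unless they are Gaussian moments. If $\PP$ consists of all polynomials of degree $\leq D$, then $I$ is the Taylor polynomial of degree $D$ of $K^*$, the truncated Cram\'er function. Up to sign, $\nabla I$ is the finite sum over the cumulant trees of \cite{NST} of order less than $D$. So finitely many trees control the behaviour of the whole series.
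\end{rem}

\subsection{Summation}

\begin{thm}\label{thm:sum}
Let $\rho(\tau)$ be an arc whose potential $I$ is strictly positive, and write $\hat h(\rho(\tau))=\sum_lc_l\tau^l$.
\begin{enumerate}[(a)]
\item There is $C$ such that, for all small $\tau>0$, the maximizer exists and
\begin{equation}\label{eq:gevrey}
\Big\|h(\tau)-\sum_{l<L}c_l\tau^l\Big\|\leq C^{L+1}\,\Gamma\Big(1+\frac L{2a}\Big)|\tau|^L\qquad\text{for all }L .
\end{equation}
\item If $0$ is the only real critical point of $I$, then $h(\tau)$ is the Borel sum of order $2a$ of the tree series.
\item Suppose that $I$ has other real critical points, and that its largest critical value on $\rr^n$ is attained at only one critical point, which is non-degenerate. Then $h(\tau)$ is not the Borel sum of order $2a$ of the tree series.
\end{enumerate}
For every polynomial $s$, parts (a) and (b) also hold for the expectation of $s$ under the maximizer and the formal series $\ee_Q[s\,e^{\hat h(\rho(\tau))}]$.
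\end{thm}

Along straight lines this is a formula in the original tree amplitudes.

\begin{cor}\label{cor:ray}
Let $\rho$ be a datum with $\rho_D$ negative definite, and put $m=D/2-1$. The series
\[
B(z)=\sum_T\frac{h_T(\rho)}{(m|T|)!}\,z^{|T|},
\]
grouped by powers of $z$, converges near $0$ and continues analytically along the positive axis. For all small $u>0$ the datum $u\rho$ has a maximizer, and
\[
h_{u\rho}=\int_0^\infty e^{-v}B(uv^m)\,dv .
\]
\end{cor}

\subsection{Condensation}

\begin{defn}
The \emph{correction} $\Delta$ of $I$ is the element of least Fischer norm in
\[
\mathcal K=\{H\in\PP_D:\ I+H\geq0\text{ on }\rr^n\}.
\]
Its Wick ordering is $\wick{\Delta}=e^{-\nabla^2/2}\Delta\in\PP$.
\end{defn}

The set $\mathcal K$ is closed and convex, and it contains all large multiples of $|y|^D$. So $\Delta$ is well defined, and $\Delta=0$ if and only if $I\geq0$.

\begin{thm}\label{thm:cond}
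Let $\rho(\tau)$ be any arc, and let $\tau\downarrow0$.
\begin{enumerate}[(a)]
\item For every $L>a(D-2)$,
\[
h(\tau)=\hat h_{<L}(\rho(\tau))-\eps^{D-2}\,\wick{\Delta}+o(\eps^{D-2}).
\]
\item If $I$ takes a negative value, then the tree series is not an asymptotic expansion of $h(\tau)$. Moreover there is $c>0$ such that, for each small $\tau$, either no maximizer exists or the maximizer has $\ee|x|^{2D}\geq c\,\eps^{-2}$.
\item Suppose that $I_D+\Delta$ is positive definite. Then the maximizer exists for small $\tau$. Fix a small $r>0$, and let $\nu_\tau$ be the law of $y=\eps x$ under the maximizer, restricted to $|y|\geq r$. Every sequence $\tau\downarrow0$ has a subsequence along which $\eps^{2-2D}\nu_\tau$ converges weakly to a finite measure $\nu$. This measure is carried by the nonzero real zeros of $I+\Delta$, and
\[
\int p\,d\nu=\langle\Delta,p\rangle\qquad(p\in\PP_D).
\]
Along the subsequence, the cumulant tensor of the maximizer of any order $j>D$ is $\eps^{2D-2-j}\big(\int y^{\otimes j}d\nu+o(1)\big)$.
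\end{enumerate}
\end{thm}

Consider now the space spanned by the polynomials of degree $\leq2$, the $|x|^2x_i$ and $|x|^4$. For $n=1$ this is the example of the introduction, and for $n=3$ it is the $14$-moment closure.

\begin{cor}\label{cor:14}
For this space, fix $R\in\rr$ and $\alpha\in\rr^n\setminus\{0\}$. Prescribe mean $0$, identity covariance, and
\[
\ee|x|^2x=q:=\tau\alpha,\qquad\ee|x|^4=n(n+2)+R|q|^2 .
\]
The maximizer exists for small $\tau>0$. Put $R_1=\frac{64-n}{8(n+2)}$ and $R_2=\frac8{n+2}$.
\begin{enumerate}[(a)]
\item If $R<R_1$, then $h(\tau)$ is the Borel sum of order $2$ of the tree series.
\item If $R_1<R<R_2$, the series is asymptotic to $h(\tau)$, but $h(\tau)$ is not its Borel sum of order $2$.
\item If $R>R_2$, the series is not asymptotic to $h(\tau)$.
\end{enumerate}
For every $R$, the maximizer satisfies
\begin{equation}\label{eq:flux}
\ee|x|^4x=\big(2(n+4)+2(n+2)\max\{R-R_2,0\}\big)\,q+o(|q|).
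\end{equation}
\end{cor}

The term $2(n+4)q$ is Grad's value of this flux. For $n=3$ it is therefore the first order term of the maximum entropy closure exactly when $R\leq8/5$.

\subsection{Further Discussion and Future Directions}
Two borderline situations are not settled here. If $I\geq0$ but $I$ is not strictly positive, Theorem \ref{thm:cond} confirms the tree series only through order $\eps^{D-2}$. Also, Theorem \ref{thm:sum}(c) does not cover a largest critical value which is degenerate or attained more than once.

When $I$ takes negative values, it would be natural to look for a complete expansion, with a new kind of vertex for each zero of $I+\Delta$. We expect it to contain powers of $\log\eps$. Finally, our results concern the closure as a function of the moments. The effect of the extra term in (\ref{eq:flux}) on solutions of the moment equations remains to be understood.

\section{Laplace Integrals and Proofs of the Theorems}\label{sec:proofs}

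The letters $c,C$ denote positive constants which may change from line to line. A quantity is \emph{negligible} if it is $O(e^{-c/|\hbar|})$, uniformly in the other variables. We put $\omega(y)=|y|^2+|y|^D$. A strictly positive $I$ satisfies $I\asymp\omega$ on $\rr^n$, and $y\cdot\nabla I\asymp\omega$ for small and for large $|y|$.

To $h\in\PP$ and $\eps>0$ we associate
\begin{equation}\label{eq:U}
U(y)=\tfrac12|y|^2-\hbar\,h(y/\eps)\in\PP,\qquad\hbar=\eps^2 .
\end{equation}
The image of $e^hQ$ under $y=\eps x$ is then $(2\pi\hbar)^{-n/2}e^{-U(y)/\hbar}dy$.

\subsection{Laplace integrals with a complex parameter}
Let $V\in\PP$ be normalized. For $U$ in a small neighborhood $\UU$ of $V$ in $\PP\otimes\cc$, let $y_U$ be the critical point near $0$, and put
\[
\tilde U(y)=U(y_U+y)-U(y_U).
\]
This polynomial has no constant or linear term, and it depends holomorphically on $U$. Hence
\begin{equation}\label{eq:close}
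|\tilde U(z)-V(z)|\leq C\|U-V\|\,\omega(z),\qquad z\in\cc^n .
\end{equation}
For $\varphi\in\rr$ and $|\arg\hbar-\varphi|<\pi/2$ define
\[
A_\varphi(\hbar,U)=(2\pi\hbar e^{-i\varphi})^{-n/2}\int_{|y|<r}e^{-\tilde U(e^{i\varphi/2}y)/\hbar}\,dy ,
\]
with the principal branch of the power. The substitution $y\mapsto-y$ shows that $A_\varphi$ depends only on $\varphi$ modulo $2\pi$.

\begin{lem}\label{lem:local}
Fix $\delta>0$. For every sufficiently small $r$, and then for sufficiently small $\UU$ and $|\hbar|$, the following holds. If $\varphi$ and $\varphi'$ are within $\pi/2-\delta$ of $\arg\hbar$, then $|A_\varphi-1|\leq1/4$ and $A_\varphi-A_{\varphi'}$ is negligible. Also, for $\hbar>0$ and real $U$ near $V$,
\begin{equation}\label{eq:localcgf}
\hbar\log\Big((2\pi\hbar)^{-n/2}\int_{|y|<r}e^{(t\cdot y-U(y))/\hbar}dy\Big)=U^*(t)+O(\hbar)
\end{equation}
uniformly in $U$, in each Taylor coefficient in $t$.
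\end{lem}

\begin{proof}
By (\ref{eq:close}), for small $r$ and $\UU$ we have
\[
\Rea\big(\tilde U(e^{i\varphi/2}y)/\hbar\big)\geq c|y|^2/|\hbar|\qquad(|y|\leq r).
\]
Rescale $y$ by $|\hbar|^{1/2}$. By dominated convergence $A_\varphi\to1$ as $\hbar\to0$ and $U\to V$, uniformly in the angles.

For holomorphic $f$,
\[
\partial_\varphi\big[e^{in\varphi/2}f(e^{i\varphi/2}y)\big]=\tfrac i2e^{in\varphi/2}\operatorname{div}_y\big(y\,f(e^{i\varphi/2}y)\big).
\]
So $\partial_\varphi A_\varphi$ is an integral over the sphere $|y|=r$, and is negligible.

Now let $\hbar>0$. The derivative of $\int_{|y|<r}e^{-\tilde U(y-\sigma y_U)/\hbar}dy$ in $\sigma\in[0,1]$ is also an integral over the sphere. It is negligible once $|y_U|$ is small compared with $r$. Thus
\[
(2\pi\hbar)^{-n/2}\int_{|y|<r}e^{-U/\hbar}dy=e^{-U(y_U)/\hbar}\big(A_0(\hbar,U)+O(e^{-c/\hbar})\big).
\]
Applied to $U-t\cdot y$, this gives (\ref{eq:localcgf}) uniformly for complex $t$ near $0$. Cauchy's estimates give the statement on Taylor coefficients.
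\end{proof}

\begin{lem}\label{lem:global}
Let $V=I$ be strictly positive, and put
\[
A(\hbar,U)=(2\pi\hbar)^{-n/2}\int_{\rr^n}e^{-\tilde U(y)/\hbar}dy\qquad(\hbar>0).
\]
There is $\vartheta>0$ such that, for small $r$ and $\UU$, the function $A$ extends holomorphically to $\{|\arg\hbar|<\vartheta\}\times\UU$, and there $A-A_\varphi$ is negligible whenever $|\varphi-\arg\hbar|\leq\pi/4$. If $0$ is the only real critical point of $I$, one can take $\vartheta>\pi/2$.
\end{lem}

\begin{proof}
By (\ref{eq:close}), $\Rea(\tilde U/\hbar)\geq c\,\omega/|\hbar|$ on $\rr^n$ for $|\arg\hbar|<\pi/4$. So $A-A_0$ is negligible there, and Lemma \ref{lem:local} gives the first claim with $\vartheta=\pi/4$.

Suppose that $0$ is the only real critical point. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near $0$ and near infinity, and supported where $y\cdot\nabla I\geq c\,\omega$. The vector field $X=\chi y+(1-\chi)\nabla I$ has bounded derivative and satisfies $|X|\leq C|y|$ and $X\cdot\nabla I\asymp\omega$. On the contour $z(y)=y+i\eta X(y)$, Taylor's formula and (\ref{eq:close}) give
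\[
\tilde U(z(y))=I(y)+i\eta\,X\cdot\nabla I(y)+O(\eta^2+\|U-I\|)\,\omega(y).
\]
Fix a small $\eta>0$, and then shrink $\UU$. For some $\delta>0$ we obtain
\[
|\tilde U(z(y))|\asymp\omega(y),\qquad2\delta\leq\arg\tilde U(z(y))\leq\pi/8\qquad(y\neq0).
\]
For $\hbar>0$, Stokes' theorem allows us to replace $\rr^n$ by this contour, since $\Rea\tilde U\geq c\,\omega$ on all the intermediate contours. On the new contour $\Rea(\tilde U/\hbar)\geq c\,\omega/|\hbar|$ for $-\pi/4<\arg\hbar<\pi/2+\delta$. This continues $A$ to that sector.

Near $0$ the contour is $e^{i\varphi_0/2}\rr^n$, where $\varphi_0=2\arctan\eta\in[2\delta,\pi/8]$. Hence $A-A_{\varphi_0}$ is negligible. As $|\varphi_0-\arg\hbar|\leq\pi/2-\delta$, Lemma \ref{lem:local} lets us replace $\varphi_0$ by $\varphi$. The conjugate contour treats negative arguments, so we may take $\vartheta=\pi/2+\delta$.
\end{proof}

We will use two classical theorems, for which see \cite{Balser,LR}. Sectors have vertex $0$ and small radius, and $k=2a$. We say that a holomorphic function on a sector has the \emph{Gevrey expansion} $\sum c_l\tau^l$ if estimates of the form (\ref{eq:gevrey}) hold on each closed subsector.
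\begin{itemize}
\item \emph{Ramis--Sibuya.} Let finitely many open sectors cover a punctured disc. Suppose that each carries a bounded holomorphic function, and that these functions differ by $O(e^{-c/|\tau|^k})$ on the overlaps. Then they have a common Gevrey expansion.
\item \emph{Watson--Nevanlinna--Ramis.} A function is the Borel sum of order $k$ of a series if and only if it extends holomorphically to a sector $|\arg\tau|<\theta$ with $\theta>\pi/(2k)$, and has the series as its Gevrey expansion there.
\end{itemize}

\subsection{Proofs of the main theorems}

\subsubsection{Comparison with the tree series}
The tree series describes the part of $P_\rho$ in the ball $|x|<r/\eps$. The next lemma measures the effect of the rest.

\begin{lem}\label{lem:compare}
Let $\rho\to0$ and $\eps\to0$ in such a way that the polynomial $U$ associated with $h=h_\rho$ stays bounded. Fix a small $r$, and define $\xi\in\PP$ by
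\[
\ee_Q[\xi p]=\ell_\rho(p)-\int_{|x|<r/\eps}p\,e^h\,dQ\qquad(p\in\PP).
\]
Then for every $L\geq2$,
\[
h=\hat h_{<L}(\rho)-\xi+o(\|\xi\|)+O(\|\rho\|^L+\eps^L).
\]
\end{lem}

\begin{proof}
We have $h\to0$, and $h_j=O(\eps^{j-2})$ for $j\geq3$. For small $r$ it follows that eventually $|h(x)|\leq1+|x|^2/4$ on $|x|<r/\eps$. On this ball, the remainder of order $L$ in the series of $e^h$ is at most $C\|h\|^L(1+|x|)^{DL}e^{|x|^2/4}$. Hence, for every polynomial $p$,
\begin{equation}\label{eq:taylor}
\int_{|x|<r/\eps}p\,e^h\,dQ=\sum_{l<L}\frac{\ee_Q[p\,h^l]}{l!}+O(\|h\|^L+\eps^L).
\end{equation}
With $\Psi(h)=\sum_{1\leq l<L}\pr(h^l)/l!$, this gives $\Psi(h)=\rho-\xi+O(\|h\|^L+\eps^L)$. In particular $\xi\to0$ and $\|h\|=O(\|\rho\|+\|\xi\|+\eps^L)$. The polynomial map $\Psi$ is tangent to the identity at $0$, and its local inverse agrees with $\hat h_{<L}$ up to terms of order $L$. Applying this inverse proves the lemma.
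\end{proof}

\subsubsection{Proof of the summation theorem}

\begin{proof}[Proof of Theorem \ref{thm:sum}(a) and (b)]
The derivative of $\LL$ at $I$ is $W\mapsto-\Pi\,W(y(t))$, where $y(t)=t+O(|t|^2)$ solves $\nabla I(y)=t$. If the lowest nonzero part of $W$ is $W_j$, then that of its image is $-W_j$. So $\LL$ is biholomorphic from a neighborhood of $I$ onto a neighborhood of $K$.

Let $\tau$ be complex and $\hbar=\tau^{2a}$. Cover a punctured disc by the finitely many sectors $|2a\arg\tau-\varphi|<\pi/4$, $\varphi\in\frac\pi4\mathbb Z$, and on such a sector $S$ put $A_S=A_\varphi$. Add the sector $S_0=\{|2a\arg\tau|<\vartheta\}$, with $A_{S_0}=A$. For $U$ near $I$ and small $t$ define
\[
F_S(\tau,U,t)=U^*(t)+\hbar\log A_S(\hbar,U-t\cdot y).
\]
Then $\Pi F_S=\LL(U)+\hbar B_S(\tau,U)$. By Lemmas \ref{lem:local} and \ref{lem:global} the $B_S$ are holomorphic and bounded, and their differences on overlaps are negligible. The equation $\Pi F_S=K_\tau$ reads
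\[
U=\LL^{-1}\big(K_\tau-\hbar B_S(\tau,U)\big).
\]
By Cauchy's estimates, for small $\tau$ the right side maps a fixed closed ball around $I$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $U_S(\tau)$ is holomorphic and tends to $I$. On overlaps the fixed points differ negligibly, because the maps do. By the Ramis--Sibuya theorem, $U=U_{S_0}$ has a Gevrey expansion on $S_0$.

Let $\tau>0$. By uniqueness of the fixed point, $U$ is real. For small real $t$, a translation of the variable gives
\[
F_{S_0}(\tau,U,t)=\hbar\log\Big((2\pi\hbar)^{-n/2}\int_{\rr^n}e^{(t\cdot y-U(y))/\hbar}dy\Big).
\]
Thus $\Pi F_{S_0}=K_\tau$ is exactly (\ref{eq:cumulants}) for the measure $e^hQ$, where $h$ corresponds to $U$ by (\ref{eq:U}). By Lemma \ref{lem:dual} this measure is the maximizer, and $h=h(\tau)\to0$.

The coefficients of $h$ are those of $|y|^2/2-U$ multiplied by integer powers of $\tau$. Since $h\to0$, no negative powers occur in the resulting expansion. So $h$ has a Gevrey expansion on $S_0$. To identify it, note that $d=0$, and that $U\geq c\,\omega$ on $|y|\geq r$ for small $\tau>0$. Hence $\xi$ in Lemma \ref{lem:compare} is negligible, and $h(\tau)=\hat h_{<L}(\rho(\tau))+O(\tau^L)$ for every $L$. The expansion is therefore the tree series, which proves (a). In case (b) we have $\vartheta>\pi/2$, and the Watson--Nevanlinna--Ramis theorem applies.

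Finally, each moment of $y$ is a polynomial in $\hbar$ and the Taylor coefficients of $F_{S_0}(\tau,U_{S_0}(\tau),\cdot)$. The same expressions on the other sectors are bounded and differ negligibly on overlaps. So the moments of $y$ have Gevrey expansions on $S_0$. Those of $x$ are obtained by dividing by powers of $\eps$, and their expansions are identified by (\ref{eq:taylor}). This proves the statement on $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}(c)]
Let $y_1$ be the critical point with the largest value $v_1>0$. Suppose that $h(\tau)$ is the Borel sum. Then $U(\tau)$ extends holomorphically to a sector $|\arg\hbar|<\pi/2+\delta_0$. It has the same expansion there as on the positive axis, so $U(\tau)\to I$ on closed subsectors. For $\tau>0$,
\begin{equation}\label{eq:mass}
\int e^{-U(z)/\hbar}dz=(2\pi\hbar)^{n/2},
\end{equation}
where the integral is over $\rr^n$. We continue this identity to a ray on which $y_1$ dominates.

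Let $X$ be a smooth vector field equal to $\nabla I$ on a large ball and to $y$ near infinity, and a convex combination of the two in between. Put $g=X\cdot\nabla I$. Then $g=|\nabla I|^2$ on the ball and $g\asymp\omega$ outside it. We have $I-v_1\leq Cg$ everywhere. Near $y_1$ this follows from non-degeneracy, and the rest of $\{I\geq v_1\}$ contains no critical point. On the contour $z(y)=y+i\eta X(y)$,
\[
I(z(y))=I(y)+i\eta g(y)+O(\eta^2g(y)).
\]
Fix a small $\eta>0$, then $\delta<\delta_0$ much smaller than $\eta$, and put $\psi=\pi/2+\delta$. Near infinity $z=(1+i\eta)y$. So the integral over this contour converges for $0\leq\arg\hbar\leq\psi$ and small $\tau$. By Stokes' theorem and analytic continuation, (\ref{eq:mass}) holds for it in this range. Furthermore,
\begin{align*}
\Rea\big(e^{-i\psi}(I(z(y))-v_1)\big)&\geq(v_1-I(y))\sin\delta+\tfrac\eta2g(y)\\
&\geq\max\{v_1-I(y),0\}\sin\delta+\tfrac\eta4g(y)\ \geq\ c\,\omega(y-y_1).
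\end{align*}
The last inequality holds near $y_1$ by non-degeneracy, near infinity because $g\asymp\omega$, and elsewhere by compactness.

Let $\tau\to0$ with $\arg\hbar=\psi$, and let $y_1(\tau)\to y_1$ be the critical point of $U$ near $y_1$. Translate the contour by $y_1(\tau)-y_1$, which does not change the integral. As in (\ref{eq:close}), on the translated contour
\[
U-U(y_1(\tau))=I(z(y))-v_1+o(1)\,\omega(y-y_1).
\]
Rescale $y-y_1$ by $|\hbar|^{1/2}$. By dominated convergence the left side of (\ref{eq:mass}) is
\[
|\hbar|^{n/2}e^{-U(y_1(\tau))/\hbar}\,(G+o(1)).
\]
Here $G$ is $\det(1+i\eta\operatorname{Hess}I(y_1))$ times a convergent complex Gaussian integral, so $G\neq0$. The exponential factor has modulus $\exp\big((v_1\sin\delta+o(1))/|\hbar|\big)\to\infty$. This contradicts (\ref{eq:mass}).
\end{proof}

\subsubsection{Proof of the condensation theorem}
The following lemma does not require the data to lie on an arc.

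\begin{lem}\label{lem:limit}
Let $\rho\to0$ and $\eps\to0$ along a sequence, with $\eps^2\kappa_\rho(\cdot/\eps)\to K$. Define $I$ and $\Delta$ from $K$ as above. Then the polynomial $U$ associated with $h_\rho$ tends to $I+\Delta$.

Fix a small $r$, and let $\mu$ be the law of $y=\eps x$ under $P_\rho$, restricted to $|y|<r$. Regard $\ell_\rho$ and $d$ as functionals on polynomials in $y$, and define $F\in\PP$ by $\langle F,p\rangle=\ell_\rho(p)-\int p\,d\mu$. Then
\begin{equation}\label{eq:F}
F=O(\hbar^{D-1}),\qquad\hbar^{1-D}F_D\to\Delta .
\end{equation}
\end{lem}

\begin{proof}
In the first three steps we assume that $U$ is bounded. It then suffices to treat a subsequence along which $U\to V$. The limit is normalized, since $h_\rho\to0$. It is nonnegative, since $(2\pi\hbar)^{-n/2}e^{-U/\hbar}$ has integral $1$.

\emph{Step 1: $F$ is controlled by its top part.}
Let $\mu'$ be the law of $y$ restricted to $|y|\geq r$. Then $\langle F,p\rangle=\int p\,d\mu'+d(p)$. Put
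\[
M=\langle F,|y|^D\rangle=\int|y|^Dd\mu'+d(|y|^D).
\]
Both terms are nonnegative, and $M\leq\ell_\rho(|y|^D)\to0$. On $|y|\geq r$ we have $|p|\leq C\|p\|\,|y|^D$. By Lemma \ref{lem:dual}(i), also $|d(p)|=|d(p_D)|\leq C\|p\|\,d(|y|^D)$. Therefore
\begin{equation}\label{eq:M}
cM\leq\|F_D\|\leq\|F\|\leq CM .
\end{equation}

\emph{Step 2: comparison of cumulants.}
Let $f=\Pi\int e^{t\cdot y}d\mu$. Then $f+F$ represents $\ell_\rho$, and both $f$ and $f+F$ tend to $1$. The map $\Pi\log$ is smooth near $1\in\PP$, and its derivative at $1$ is the identity. Hence
\[
\Pi\log(f+F)-\Pi\log f=F+o(M).
\]
The first term is $\kappa_\rho(\eps t)$, whose part of degree $j$ is $\hbar^{j-1}(K_j+o(1))$. By (\ref{eq:localcgf}), the part of degree $j$ of $\Pi\log f$ is $\hbar^{j-1}(\LL(V)_j+o(1))$. Thus
\begin{equation}\label{eq:key}
\hbar^{j-1}\big(K_j-\LL(V)_j+o(1)\big)=F_j+o(M),\qquad3\leq j\leq D .
\end{equation}
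The case $j=D$ and (\ref{eq:M}) give $M=O(\hbar^{D-1})$. For $j<D$, division of (\ref{eq:key}) by $\hbar^{j-1}$ now gives $\LL(V)_j=K_j$. By (\ref{eq:triangular}), $\Delta'=V-I$ lies in $\PP_D$, and $\LL(V)_D=K_D-\Delta'$. The case $j=D$ then says that $\hbar^{1-D}F_D\to\Delta'$.

\emph{Step 3: $\Delta'=\Delta$.}
Since $V\geq0$, we have $\Delta'\in\mathcal K$. Let $H\in\mathcal K$ and $\eta>0$, and put
\[
G=I_D+H+2\eta|y|^D-U_D\in\PP_D .
\]
Then $U+G\to I+H+2\eta|y|^D$, so eventually $U+G\geq\eta|y|^D$ on $|y|\geq r$. In particular $e^{-(U+G)/\hbar}$ is integrable, and Lemma \ref{lem:dual}(i) gives $d(G)\geq0$. At a point with $|y|\geq r$ and $G(y)<0$ we have $U(y)\geq\eta|y|^D$. So the negative part of $G$ has negligible integral against $\mu'$. It follows that $\langle F_D,G\rangle\geq-O(e^{-c/\hbar})$. Divide by $\hbar^{D-1}$, pass to the limit, and then let $\eta\to0$. We get
\[
\langle\Delta',H-\Delta'\rangle\geq0\qquad\text{for all }H\in\mathcal K .
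\]
This characterizes the element of least norm, so $\Delta'=\Delta$.

\emph{Step 4: $U$ is bounded.}
The parts of $U$ of degree $\leq2$ converge. Suppose that $U$ is unbounded, and put
\[
\eps'=\max_{3\leq j\leq D}\|(h_\rho)_j\|^{1/(j-2)} .
\]
Then $\eps'\to0$, and $\eps'/\eps\to\infty$ along a subsequence. The polynomial $U'$ associated with $h_\rho$ and $\eps'$ is bounded, and $\max_{j\geq3}\|U'_j\|=1$. On the other hand $\eps'^2\kappa_\rho(t/\eps')\to|t|^2/2$. This limit has potential $|y|^2/2$ and correction $0$. Steps 1--3, applied with $\eps'$, give $U'\to|y|^2/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
(a) By Lemma \ref{lem:limit}, $U$ is bounded, so Lemma \ref{lem:compare} applies. For $p\in\PP$, (\ref{eq:F}) gives
\[
\ee_Q[\xi p]=\sum_j\eps^{-j}\langle F_j,p_j\rangle=\eps^{D-2}\big(\langle\Delta,p_D\rangle+o(1)\big).
\]
Gaussian integration by parts gives $\ee_Q[\wick{\Delta}\,p]=\ee_Q[\Delta(\partial)p]=\langle\Delta,p_D\rangle$. So $\xi=\eps^{D-2}(\wick{\Delta}+o(1))$. Since $\|\rho\|^L+\eps^L=O(\tau^L)=o(\eps^{D-2})$, the claim follows.

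(b) Here $\Delta\neq0$, so the first statement follows from (a). By (\ref{eq:F}) and (\ref{eq:M}), $M\geq c\hbar^{D-1}$. If the maximizer exists, then $d=0$ and $M=\int|y|^Dd\mu'$. Hence $\ee|x|^{2D}\geq\eps^{-2D}r^DM\geq c\,\eps^{-2}$.

(c) Since $U_D\to I_D+\Delta$, the maximizer exists by Lemma \ref{lem:dual}(iii). Thus $d=0$ and $\nu_\tau=\mu'$. The measures $\hbar^{1-D}\nu_\tau$ have bounded mass by (\ref{eq:F}). The zero set of $I+\Delta$ is compact, and outside any neighborhood of it we eventually have $U\geq c|y|^D$. This region contributes negligibly to every moment of $\nu_\tau$. So a subsequence converges, weakly and with all moments, to a measure $\nu$ on the nonzero zeros. By (\ref{eq:F}), $\int p\,d\nu=\langle\Delta,p\rangle$ for $p\in\PP_D$.

All moments of $\mu$ tend to those of the unit mass at $0$. So, in each Taylor coefficient,
\[
\log\int e^{t\cdot y}d(\mu+\nu_\tau)=\log\int e^{t\cdot y}d\mu+\int e^{t\cdot y}d\nu_\tau+o(\hbar^{D-1}).
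\]
In degree $j>D$ the first term on the right is $O(\hbar^{j-1})=o(\hbar^{D-1})$, by (\ref{eq:localcgf}). Division by $\eps^j$ gives the cumulants of $x$.
\end{proof}

\subsubsection{Proofs of the corollaries and of divergence}

\begin{proof}[Proof of Corollary \ref{cor:ray}]
We have $\kappa_{u\rho}(t)=|t|^2/2+\Pi\log\big(1+u\,\ee_Q\rho(x+t)\big)$. Put $u=\tau^{D-2}$. This is an arc with $a=1$, $K=|t|^2/2+\rho_D$ and $I=|y|^2/2-\rho_D$. The potential is strictly positive, and $y\cdot\nabla I>0$ for $y\neq0$. Theorem \ref{thm:sum}(b) applies, and only the powers $\tau^{2m|T|}$ occur in the series.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:14}]
We have $\langle|x|^2x_i,|x|^2x_j\rangle=2(n+2)\delta_{ij}$ and $\langle|x|^4,|x|^4\rangle=8n(n+2)$. Put $w=\alpha/(2n+4)$. Then $a=1$ and
\[
K=\frac{|t|^2}2+(w\cdot t)|t|^2+\frac{(n+2)R}{2n}|w|^2|t|^4 .
\]
Here $|\nabla K_3|^2=8(w\cdot t)^2|t|^2+|w|^2|t|^4$, and in degree $4$ the projection $\Pi$ is the average over the orthogonal group. Therefore
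\[
I=|y|^2\Big(\frac12-w\cdot y+b\,|w|^2|y|^2\Big),\qquad b=\frac{n+8-(n+2)R}{2n}.
\]
So $I$ is strictly positive if $b>1/2$, that is $R<R_2$, and takes negative values if $R>R_2$.

The nonzero critical points are $y=\sigma w/|w|^2$ with $1-3\sigma+4b\sigma^2=0$. There are none if $b>9/16$, that is $R<R_1$. If $1/2<b<9/16$ there are two simple positive roots, and the smaller one gives the larger critical value. The Hessian there is nonzero along $w$, and is $\sigma$ times the identity on $w^\perp$. Theorems \ref{thm:sum} and \ref{thm:cond}(b) now give (a)--(c).

In all cases $\Delta=\max\{\frac12-b,0\}|w|^2|y|^4$, and $I_D+\Delta$ is positive definite. So Theorem \ref{thm:cond}(c) applies. The only possible nonzero zero of $I+\Delta$ is $z=w/|w|^2=2(n+2)\alpha/|\alpha|^2$, and
\[
\int|y|^4d\nu=\langle\Delta,|y|^4\rangle=\max\{R-R_2,0\}\,|\alpha|^2 .
\]
This determines $\nu$. The fifth cumulant thus contributes $\tau\max\{R-R_2,0\}|\alpha|^2z+o(\tau)$ to $\ee|x|^4x$. The only other contribution comes from products of a second and a third cumulant. In the $i$th coordinate it equals $\frac12\ee\nabla^2(|x|^4x_i)=2(n+4)q_i$. This proves (\ref{eq:flux}).
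\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:div}]
Suppose not. Then there are $C$ and a bounded set of data of positive measure on which $\|\sum_{|T|=l}h_T(\rho)\|\leq C^l$ for all $l$. By the Remez inequality \cite{BG}, the supremum of a polynomial of degree $l$ on a ball is at most $C_1^l$ times its supremum on a given subset of positive measure. Hence $\hat h$ converges near $0$.

By (\ref{eq:formal}), the formal inverse of $\rho\mapsto\hat h(\rho)-\ee_Q\hat h(\rho)$ is the $L^2(Q)$ gradient of the formal series $\log\ee_Qe^g$ on the space of data $g$. So this series converges near $0$, and so does $\sum_l\ee_Q[g^l]/l!$. But let $g$ be a nonzero multiple of $|x|^D-\ee_Q|x|^D$. The event $|x|\geq\sqrt l$ shows that $\ee_Q[g^l]\geq c^ll^{Dl/2}$ for large even $l$. Since $D\geq4$, this is a contradiction.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:dual}}\label{app}

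Write $\Phi(h)=1+N(h)-\ee_Q[\rho h]$, where $N(h)=\ee_Q(e^h-1-h)$. The function $N$ is lower semicontinuous by Fatou's lemma, strictly convex where finite, and positive for $h\neq0$. So for each $\delta>0$ there is $c_\delta>0$ with $N(h)\geq c_\delta\|h\|$ for $\|h\|\geq\delta$. For small $\rho$ we get $\Phi(h)>\Phi(0)$ on $\|h\|\geq\delta$. Hence $\Phi$ has a unique minimizer $h_\rho$, and $h_\rho\to0$ as $\rho\to0$.

(i) Let $\ee_Qe^h<\infty$ and $g=h-h_\rho$. As $\sigma$ decreases from $1$ to $0$, the functions $(e^{h_\rho+\sigma g}-e^{h_\rho})/\sigma$ decrease to $ge^{h_\rho}$. Monotone convergence and minimality give $\int g\,dP_\rho\geq\ell_\rho(g)$. This applies to every $g\in\PP$ which is bounded above. The choices $g=\pm1$ and $g=-|x|^D$ show that $P_\rho$ is a probability measure with finite moments of order $D$. The choice $g=-p$ gives $d(p)\geq0$ for $p\geq0$. If $\deg p<D$, the choices $g=\pm p-\eta|x|^D$ with $\eta\downarrow0$ give $d(p)=0$.

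(ii) Let $J(\rho)$ be the infimum of $\KL(P\|Q)$ under (\ref{eq:constraints}). It is convex. It is finite near $0$, because all small data are attained by bounded densities with respect to $Q$. By the Gibbs variational formula,
\[
\sup_\rho\,\big(\ell_\rho(h)-J(\rho)\big)=\log\ee_Qe^h .
\]
A convex function equals its biconjugate in the interior of its domain. So for small $\rho$,
\[
J(\rho)=\sup_h\,\big(\ell_\rho(h)-\log\ee_Qe^h\big)=1-\min\Phi=\ell_\rho(h_\rho).
\]
Every $P$ satisfying (\ref{eq:constraints}) therefore has $\KL(P\|Q)=\KL(P\|P_\rho)+J(\rho)$. Together with Pinsker's inequality this proves (ii).

(iii) If the degree $D$ part of $h_\rho$ is negative definite, then $\ee_Qe^h<\infty$ for all $h$ near $h_\rho$, and (i) gives $d=0$. If $e^hQ$ satisfies (\ref{eq:constraints}), then for every $g\in\PP$,
\[
\Phi(h+g)-\Phi(h)=\ee_Q[e^h(e^g-1-g)]\geq0 ,
\]
so $h=h_\rho$. \qed

\end{document}
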